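\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}
\newcommand{\bb}{\mathbf b}\newcommand{\yy}{\mathbf y}\newcommand{\mm}{\mathbf m}
\newcommand{\XX}{\mathbf X}\newcommand{\YY}{\mathbf Y}\newcommand{\rr}{\mathbf r}
\newcommand{\ww}{\mathbf w}\newcommand{\av}{\mathbf a}\newcommand{\one}{\mathbf 1}
\newcommand{\muv}{\boldsymbol\mu}\newcommand{\lv}{\boldsymbol\ell}
\newcommand{\W}{\mathsf W}\newcommand{\V}{\mathsf V}\newcommand{\Reg}{\mathsf R}
\newcommand{\U}{\mathsf U}\newcommand{\up}{\mathsf{UP}}\newcommand{\Cc}{\mathcal C}
\newcommand{\E}{\mathsf E}\newcommand{\Real}{\mathbb R}\newcommand{\eps}{\varepsilon}
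\newcommand{\ip}[2]{\langle #1,#2\rangle}\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}

\title{The Dirichlet(1/2) Universal-Portfolio Confidence Sequence\\ Is NP-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryu and Wornell construct a confidence sequence for the mean of $K$-dimensional probability vectors from the universal portfolio (UP) with the Dirichlet$(1/2)$ prior. It takes $O(T^K)$ time for $T$ observations, and they ask for an efficient and tight approximation. This paper bounds how tight one can be when $K$ is part of the input. Although the UP set is convex, it is NP-hard to approximate the length of its interval for one coordinate within any constant factor below $2$. The same holds for the regret of the UP, where the factor $2$ is optimal up to an additive $O(K)$. We then consider all polynomial-time confidence sets that are valid whenever the conditional mean is constant, whether or not they come from gambling. Under a planted sparse vector conjecture, none is always contained in the UP set dilated about the empirical mean by a constant below $\sqrt2$. Under learning with errors, none is always contained in the UP set of error level $\exp(-T^c)$, for some $c>0$. These lower bounds extend to every fixed Dirichlet parameter $\alpha<1$, with $1/\alpha$ in place of $2$.
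\end{abstract}

\section{Introduction}
A \emph{confidence sequence} (CS) lets an analyst watch a data stream and stop at will while keeping a coverage guarantee for its mean. For bounded scalar data, very tight CSs come from betting: a candidate mean is discarded once a gambler has grown rich at the odds that this candidate makes fair \citep{WSR,OJ}. \citet{RW} brought the method to $K$-dimensional probability vectors. Their gambler is the universal portfolio (UP) with the Dirichlet$(1/2)$ prior \citep{Cover,CO}. The resulting UP CS is convex, contains the empirical mean, and is very tight in their simulations. Its drawback is a running time of $O(T^K)$. Their paper closes by asking for an efficient approximation that remains tight, and for the trade-off between computation and statistical accuracy.

Several neighboring problems have efficient solutions. \citet{KV} approximate the UP with the \emph{uniform} prior by log-concave sampling. Faster portfolios attain the optimal order of worst-case regret \citep{JOG,JSS}. \citet{Den} regard the UP CS as a tight but expensive benchmark and give tractable outer bounds for a coordinatewise alternative. These works do not settle whether the Dirichlet$(1/2)$ set can be approximated or matched. The closest hardness result that we know is due to \citet{SR}, who study the same integrand as the posterior of a document in latent Dirichlet allocation. They prove that maximizing it is NP-hard for a Dirichlet parameter $\alpha<1$. They also prove that sampling from it is NP-hard when $\alpha$ shrinks rapidly with the input size, and leave the general sampling question open.

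This paper gives two kinds of lower bound for every fixed $\alpha<1$, with $K$ part of the input. The first concerns computing the UP CS. It is NP-hard to approximate a single confidence limit within a factor $1/\alpha-\eps$, or the wealth within a factor $T^{(1-\alpha-\eps)K/2}$. Sampling is hard as well.

That leaves room for some other efficient CS to be at least as tight as the UP CS on all data. Our second kind of bound excludes this under average-case assumptions, for CSs valid in the constant-conditional-mean model of \citet{RW}. We construct data that no efficient algorithm can tell apart from a fair game, but on which the UP makes a fortune. Every efficient valid CS must usually keep the mean of the fair game, while the UP CS discards it. A planted sparse vector conjecture gives a gap of $1/\sqrt\alpha-\eps$ in radius. The more standard learning with errors assumption gives a gap in the error level.

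Section~\ref{sec:framework} fixes the model and explains the role of the prior. The two kinds of lower bound are stated in Sections~\ref{sec:np} and~\ref{sec:compete}, and Section~\ref{sec:conclusion} discusses their scope. Appendix~\ref{app} contains the proofs.

\section{Gambling Framework and Computational Model}\label{sec:framework}
\subsection{Preliminaries}
Let $\Delta^{K-1}$ be the probability simplex in $\Real^K$, and let $\pi_K$ be the Dirichlet law on it with all parameters equal to a constant $\alpha>0$. For data $\yy^T=(\yy_1,\dots,\yy_T)$ in $\Delta^{K-1}$ and a candidate mean $\mm\in\Delta^{K-1}$ with positive coordinates, the wealths of a constant bettor $\bb$ and of the UP are
\[
\W^{\bb}(\yy^T;\mm)=\prod_{t=1}^T\sum_{j=1}^K\frac{b_jy_{tj}}{m_j},\qquad
\W^{\up}(\yy^T;\mm)=\int\W^{\bb}(\yy^T;\mm)\dd\pi_K(\bb).
\]
The next bet of the UP is the mean of the \emph{posterior}, the law proportional to $\W^{\bb}\dd\pi_K$. Its \emph{regret} is $\Reg_\alpha=\log\max_{\bb}\W^{\bb}-\log\W^{\up}$. The UP CS at error level $\delta$ is
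\[
\Cc^{\up}(\yy^T;\delta)=\{\mm:\W^{\up}(\yy^T;\mm)<1/\delta\}.
\]
\citet{RW} take $\alpha=1/2$. We write $\hat\muv$ for the empirical mean and fix $\delta\in(0,1/2]$. Constants in $O(\cdot)$ depend only on $\alpha$. Inputs are lists of rational numbers, so both $K$ and $T$ count toward the input length. To \emph{approximate $x>0$ within a factor $c$} is to output a number in $[x,cx]$.

\subsection{Efficient Confidence Procedures}
An \emph{efficient procedure} is a randomized polynomial-time algorithm that receives $(\yy^T,\mm)$ and either rejects or retains $\mm$. It is \emph{valid} if it rejects $\muv$ with probability at most $\delta$ whenever $\E[\YY_t\mid\YY^{t-1}]=\muv$ for all $t\le T$. Every CS for this model with a polynomial-time membership test is an efficient valid procedure. A procedure is \emph{contained in} a family of sets $\mathcal S(\yy^T)$ if, for all sufficiently large $K$ and $T$ and all data, it rejects each $\mm\notin\mathcal S(\yy^T)$ with probability at least $2/3$.

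For $\alpha\ge1$ the posterior is log-concave, so the wealth can be estimated to any inverse-polynomial relative error in randomized polynomial time \citep{KV,LV}. Estimate it within $10\%$, with failure probability $\delta/4$, and reject when the estimate exceeds $1.5/\delta$. By Markov's inequality this procedure is valid, and it is contained in $\Cc^{\up}(\yy^T;\delta/2)$. From now on, $0<\alpha<1$ unless we say otherwise.

\subsection{The Role of the Prior: Overview}
In dimension $d$, a cube of small side $\eta$ around an interior portfolio has prior mass roughly $\eta^d$. Around a portfolio with few nonzero coordinates, the mass is roughly $\eta^{\alpha d}$. Since $T$ rounds can impose linear equations on $\bb$ with precision about $T^{-1/2}$, the wealth reveals whether those equations have a sparse nonnegative solution. To make this precise, for returns $\XX_1,\dots,\XX_T\in\Real^d_{\ge0}$ and $\rr\in\Real_{>0}^d$ define
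\[
\V(\rr)=\int\prod_{t=1}^T\sum_{j=1}^d\frac{b_jX_{tj}}{r_j}\dd\pi_d(\bb).
\]

\begin{lemma}\label{lem:dir}
Let $d\ge1/\alpha$ and $K=d+1$.
\begin{enumerate}
\item (Extra horse) If $y_{tj}/m_j=X_{tj}/r_j$ for all $t$ and $j\le d$, then $\W^{\up}(\yy^T;\mm)\ge\kappa_T\V(\rr)$, with equality if every $y_{tK}$ is zero. Here $\kappa_T\in[\frac1{T+1},1]$ depends only on $\alpha,d,T$.
\item (Change of odds) $\V(\rr)=\prod_jr_j^\alpha\int\ip\bb\rr^{-T-\alpha d}\prod_t\ip\bb{\XX_t}\dd\pi_d(\bb)$.
\item (Sparse points) Let $\bb^*\in\Delta^{d-1}$ have at most $z$ nonzero coordinates, and let $0<\eta<1$. The uniform law $\nu$ on $(1-\eta)\bb^*+\eta\Delta^{d-1}$ satisfies $\pi_d\ge d^{-O(d)}\eta^{\alpha d+z}\nu$.
\item (Dense points) Let $\bb^*\in\Delta^{d-1}$ have at most $z$ coordinates below $d^{-2}$, and let $0<\eta\le d^{-2}/2$. Then $\pi_d\{\|\bb-\bb^*\|_\infty\le\eta\}\le d^{O(d)}\eta^{d-z-1}$.
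\end{enumerate}
\end{lemma}

\section{Approximating the Universal-Portfolio CS}\label{sec:np}
Let $\U(\yy^T)$ be the length of the projection of $\Cc^{\up}(\yy^T;\delta)$ onto the last coordinate. If the last category never appears, this is the upper confidence limit for its mean.

\begin{theorem}[Hardness of approximation]\label{thm:np}
Fix $0<\eps<1-\alpha$.
\begin{enumerate}
\item (Interval length) It is NP-hard to approximate $\U(\yy^T)$ within a factor $1/\alpha-\eps$, even when every $y_{tK}$ is zero. The same holds for the running intersection $\bigcap_{t\le T}\Cc^{\up}(\yy^t;\delta)$.
\item (Wealth and regret) It is NP-hard to approximate $\W^{\up}$ within a factor $T^{(1-\alpha-\eps)K/2}$. It is NP-hard to approximate $\Reg_\alpha$ within a factor $1/\alpha-\eps$, even with an additional additive error of any fixed multiple of $K$. Both statements hold when $\mm=\hat\muv$ is the uniform vector.
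\item (Bets and samples) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm with running time polynomial in the input length and $1/\eta$ computes the next bet within $\ell_1$ distance $\eta$ with probability $2/3$, or samples the posterior within total variation distance $\eta$.
\end{enumerate}
\end{theorem}

The reduction starts from a gap version of the sparse solution problem, whose inapproximability in other forms is classical \citep{AK}. Part (a) needs more than a single sparse solution, because a projection ranges over all values of the other coordinates of $\mm$. We therefore arrange that the sparse solutions \emph{average to the empirical mean}. Whichever way $\mm$ moves, some of them remain profitable. The required symmetry comes from permuting colors in the two-prover game for 3-coloring, a device used by \citet{FHKS}.

An elementary comparison shows that the constant in the regret statement is exact for the prior of \citet{RW}.

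\begin{proposition}\label{prop:two}
For all data and all candidates, $\frac12\Reg_1\le\Reg_{1/2}\le\Reg_1+O(K)$.
\end{proposition}

The regret $\Reg_1$ can be estimated by concave maximization and log-concave integration. Thus $\Reg_{1/2}$ can be approximated in randomized polynomial time within a factor $2$ and an additive $O(K)$, and doing so with any smaller constant factor is NP-hard.

\section{Competing with the Universal-Portfolio CS}\label{sec:compete}
We now allow any efficient valid procedure. Call returns $\XX_t\in[\frac12,\frac32]^d$ a \emph{fair market} if $\E[\XX_t\mid\XX^{t-1}]=\one$. We set $K=d+1$ and turn returns into data by
\begin{equation}\label{eq:embed}
\yy_t=\Bigl(\frac{\XX_t}{2d},\ 1-\frac{\ip\one{\XX_t}}{2d}\Bigr),\qquad
\muv=\Bigl(\frac\one{2d},\ \frac12\Bigr).
\end{equation}
This is the reduction for bounded vectors in \citet[Section~4.2]{RW}, applied to $\XX_t/2$. A fair market gives data with conditional mean $\muv$.

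That pseudorandom coins defeat efficient predictors is classical \citep{Yao}. Here we also need a particular gambler, a fixed mixture of \emph{constant} bettors, to profit from them.

\subsection{Fair Markets That Transmit a Message}
Our tool is a feedback code in the style of \citet{Hor} and \citet{SK}. Fix a prior $\lambda$ on $[-1,1]$ and $0<h\le1/4$. A \emph{probe} of a message $w\in[-1,1]$ draws coins $\xi_1,\xi_2,\ldots\in\{\pm1\}$ by the rule
\[
\Pr\{\xi_t=\pm1\mid w,\xi^{t-1}\}=\frac{1\pm u_t}2,\qquad u_t=h(w-c_t).
\]
Here $c_t$ is the mean of the message given $\xi^{t-1}$, computed under the prior $\lambda$. It is a function of the past coins alone. Centering in this way holds the mixture wealth constant, as in defensive forecasting \citep{VTS}. \citet{CQRZ} use a related orthogonality in lower bounds for self-normalized martingales.

\begin{lemma}\label{lem:probe}
If $w\sim\lambda$, then the coins are independent and fair, the density of $w$ given $\xi^N$ with respect to $\lambda$ is $\prod_{t\le N}(1+\xi_tu_t)$, and $\E(w-c_t)^2\le1/(h^2t)$.
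\end{lemma}

Take $k$ messages $\ww\in[0,1]^k$, vectors $\lv_1,\dots,\lv_k\in[-H,H]^d$, a rational $s\in(0,1]$, and a precision $\Lambda$. The positive integers $H$ and $\Lambda$ are bounded by a fixed power of $k$. Put $h=1/(k^3H)$ and $N=\Lambda^2/h^2$. Probe each $w_i$ in turn for $N$ rounds, with the uniform prior on $[0,1]$, and during the $i$-th probe reveal
\begin{equation}\label{eq:market}
\XX_t=\one+sh\,\xi_t(\lv_i-c_t\one).
\end{equation}
Write $v_t(\bb)=\ip\bb{\XX_t}-1$. The next lemma says that uniform messages give a fair market, and that a bettor who encodes the messages in its portfolio profits.

\begin{lemma}[Transmission]\label{lem:send}
For large $k$, there is an efficiently testable event $\mathcal G$, determined by $\ww$ and the coins, with the following properties.
\begin{enumerate}
\item (Fairness) If $\ww$ is uniform on $[0,1]^k$ and independent of the $\lv_i$, then \eqref{eq:market} is a fair market and $\Pr(\mathcal G)\ge1-5/k$.
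\item (Profit) On $\mathcal G$, every $\bb\in\Delta^{d-1}$ with $\max_i|\ip{\lv_i}\bb-w_i|\le1/(k\Lambda)$ satisfies
\[
\sum_t\bigl\{\log(1+v_t(\bb))-(1-s)v_t(\bb)\bigr\}\ge k(s^2\log\Lambda-4\log k).
\]
\end{enumerate}
\end{lemma}

It remains to find messages that look uniform but are encoded by portfolios of large prior mass.

\subsection{A Gap in Radius from Planted Sparse Vectors}
\begin{assumption}[Planted sparse vector]\label{ass:psv}
Fix any $\rho,\gamma\in(0,1)$ and let $n=\lfloor\gamma k\rfloor$. Under the null law, $Z\in\Real^{k\times n}$ has independent $N(0,1)$ entries. Under the planted law, each entry of the first column is instead $N(0,1/\rho)$ with probability $\rho$ and zero otherwise, and the matrix is then multiplied on the right by a uniformly random orthogonal matrix. No randomized polynomial-time test distinguishes the two laws with an advantage bounded away from zero as $k\to\infty$.
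\end{assumption}

This is the Bernoulli--Gaussian detection problem of \citet{MW}. They prove that low-degree polynomials fail when $n\rho\gg\sqrt k$, a regime that includes ours with much room to spare. They study tests with vanishing error, whereas we assume hardness also for constant advantage.

\begin{theorem}[Gap in radius]\label{thm:psv}
Suppose Assumption~\ref{ass:psv} holds. Fix a rational $s\in(\sqrt\alpha,1]$ and $0<\beta<s^2-\alpha$. No efficient valid procedure is contained in
\[
\hat\muv+\frac1s\Bigl(\Cc^{\up}\bigl(\yy^T;T^{-\beta K/2}\bigr)-\hat\muv\Bigr).
\]
\end{theorem}

For $\alpha=1/2$, every efficient valid CS must therefore, on some data, retain a point that is $\sqrt2-\eps$ times as far from the empirical mean as the UP CS reaches in that direction. This remains so when the UP CS is run at an error level exponentially small in $K$.

\subsection{A Gap in Error Level from Learning with Errors}
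\begin{assumption}[Learning with errors]\label{ass:lwe}
Fix any integer $C\ge2$, and let $q\in[n^C,2n^C]$ be prime. Let $A\in\mathbb Z_q^{n\times n}$ be uniform, and let $\boldsymbol\zeta,\mathbf e\in\mathbb Z^n$ have independent discrete Gaussian entries of width $2\sqrt n$. No polynomial-size circuit family distinguishes $(A,A\boldsymbol\zeta+\mathbf e\bmod q)$ from a uniform pair with an advantage bounded away from zero.
\end{assumption}

This is the problem of \citet{Regev} with polynomial modulus, in the short-secret form of \citet{ACPS}.

\begin{theorem}[Gap in error level]\label{thm:lwe}
Suppose Assumption~\ref{ass:lwe} holds. There is $c=c(\alpha)>0$ such that no efficient valid procedure is contained in $\Cc^{\up}(\yy^T;e^{-T^c})$.
\end{theorem}

The difficulty is that the prior charges too much for portfolios that represent integers. We first run an exactly fair market that leaves the wealth unchanged and reshapes the posterior. Afterwards, certain coordinates are close to $0$ or to $1$, each with constant probability. They serve as bits in which the UP can store the secret and the carries. Lattice problems have been encoded in sparse regression by \citet{GVV}, but there no prior has to pay for the encoding.

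\section{Concluding Remarks}\label{sec:conclusion}
The value $\alpha=1$ separates priors whose wealth can be approximated efficiently from priors for which this is NP-hard. Under Assumption~\ref{ass:lwe}, it also separates UP sets that an efficient valid procedure can match from those that it cannot. A general-purpose fast replacement for the CS of \citet{RW} will have to aim at a different target, such as the uniform prior.

Our bounds concern worst-case data with growing $K$, and $T$ a large power of $K$. They do not apply to categorical data, for which the wealth has a closed form. Theorems~\ref{thm:psv} and~\ref{thm:lwe} compare sets by containment, not by volume, and do not cover procedures that are valid only for independent observations. We have shown the constant $2$ to be optimal only for the regret. We do not know whether $\sqrt2$ is optimal in Theorem~\ref{thm:psv}, or whether Assumption~\ref{ass:lwe} alone gives a constant gap in radius.

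\begin{thebibliography}{99}\small
\bibitem[Amaldi and Kann(1998)]{AK} E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theor. Comput. Sci.}, 209, 1998.
\bibitem[Applebaum et al.(2009)]{ACPS} B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In \emph{CRYPTO}, 2009.
\bibitem[Chen et al.(2026)]{CQRZ} F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
\bibitem[Cover(1991)]{Cover} T. M. Cover. Universal portfolios. \emph{Math. Financ.}, 1(1), 1991.
\bibitem[Cover and Ordentlich(1996)]{CO} T. M. Cover and E. Ordentlich. Universal portfolios with side information. \emph{IEEE Trans. Inf. Theory}, 42(2), 1996.
\bibitem[Denoodt et al.(2026)]{Den} F. Denoodt, S. Hess, J. Vanschoren, and C. A. Naesseth. On the tightness and computational tractability of higher-dimensional confidence sequences. arXiv:2610.03727, 2026.
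\bibitem[Feige et al.(2002)]{FHKS} U. Feige, M. Halld\'orsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem[Gupte et al.(2024)]{GVV} A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. In \emph{TCC}, 2024.
\bibitem[Horstein(1963)]{Hor} M. Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 9(3), 1963.
\bibitem[J\'ez\'equel et al.(2022)]{JOG} R. J\'ez\'equel, D. M. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv preprint, 2022.
\bibitem[Jouanne et al.(2026)]{JSS} V. Jouanne, M. L. Santoni, and M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.
\bibitem[Kalai and Vempala(2002)]{KV} A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. \emph{J. Mach. Learn. Res.}, 3, 2002.
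\bibitem[Lov\'asz and Vempala(2006)]{LV} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.
\bibitem[Mao and Wein(2021)]{MW} C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem[Orabona and Jun(2024)]{OJ} F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Trans. Inf. Theory}, 70(1), 2024.
\bibitem[Petrank(1994)]{Pet} E. Petrank. The hardness of approximation: gap location. \emph{Comput. Complexity}, 4, 1994.
\bibitem[Raz(1998)]{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.
\bibitem[Regev(2009)]{Regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56(6), 2009.
\bibitem[Ryu and Wornell(2024)]{RW} J. J. Ryu and G. W. Wornell. Gambling-based confidence sequences for bounded random vectors. In \emph{ICML}, 2024. arXiv:2402.03683.
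\bibitem[Schalkwijk and Kailath(1966)]{SK} J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. \emph{IEEE Trans. Inf. Theory}, 12(2), 1966.
\bibitem[Sontag and Roy(2011)]{SR} D. Sontag and D. M. Roy. Complexity of inference in latent Dirichlet allocation. In \emph{NIPS}, 2011.
\bibitem[Vovk et al.(2005)]{VTS} V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\bibitem[Waudby-Smith and Ramdas(2024)]{WSR} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86(1), 2024.
\bibitem[Yao(1982)]{Yao} A. C. Yao. Theory and applications of trapdoor functions. In \emph{FOCS}, 1982.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app}
\subsection{Proof of Lemma~\ref{lem:dir}}
(a) Under $\pi_K$, the vector $(b_1,\dots,b_d)/(1-b_K)$ has law $\pi_d$ and is independent of $b_K\sim\mathrm{Beta}(\alpha,\alpha d)$. Dropping the nonnegative payoff of horse $K$ gives the claim with
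\[
\kappa_T=\E(1-b_K)^T=\prod_{i=0}^{T-1}\frac{\alpha d+i}{\alpha d+\alpha+i}\ge\prod_{i=0}^{T-1}\frac{1+i}{2+i}=\frac1{T+1}.
\]

(b) Let $G_j$ be independent $\mathrm{Gamma}(\alpha)$ variables, and let $I=\E\prod_t\sum_jG_jX_{tj}/r_j$. The vector $\mathbf G/\|\mathbf G\|_1$ has law $\pi_d$ and is independent of $\|\mathbf G\|_1$, so $I=\V(\rr)\Gamma(\alpha d+T)/\Gamma(\alpha d)$. On the other hand, $(G_j/r_j)_j$ has density $\prod_jr_j^\alpha g_j^{\alpha-1}e^{-r_jg_j}/\Gamma(\alpha)$. Substitute $\mathbf g=x\bb$ with $\bb\in\Delta^{d-1}$ and integrate out $x$. This expresses $I$ as the right side of (b) times the same ratio of gamma functions.

(c) With respect to the uniform law on the simplex, $\pi_d$ has density at least $d^{-O(d)}\prod_jb_j^{\alpha-1}$, and $\nu$ has density at most $\eta^{-d}$. On the support of $\nu$, at least $d-z$ coordinates are at most $\eta$. The ratio of the densities is thus at least $d^{-O(d)}\eta^{d-(1-\alpha)(d-z)}\ge d^{-O(d)}\eta^{\alpha d+z}$.

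(d) Parametrize the simplex by omitting a coordinate in which $\bb^*$ is largest. On the cube, the Lebesgue density is at most $d^{O(d)}$ times the product of the remaining factors $b_j^{\alpha-1}$. Each factor with $b_j^*\ge d^{-2}$ integrates to at most $4d^2\eta$, and there are at least $d-z-1$ of them. Every other factor integrates to at most $1/\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:np}}
Fix a small $\gamma>0$, and take an instance $L\subset\Real^d$ of Lemma~\ref{lem:gap} below, with $d$ large. Let $P$ be the orthogonal projection onto $L$, and let $\av_1,\dots,\av_d$ be the rows of $(I-P)/2$. They are rational, orthogonal to $\one$, and have entries in $[-\frac12,\frac12]$. The returns consist of $N=d^C$ repetitions of the cycle
\[
\one+\av_1,\ \one-\av_1,\ \dots,\ \one+\av_d,\ \one-\av_d,
\]
where the integer $C\ge10$ is large in terms of $\alpha$ and $\gamma$. Thus $T=2dN$. One cycle multiplies the wealth of $\bb$ by $F(\bb)=\prod_i(1-\ip{\av_i}\bb^2)$. Since $\sum_i\ip{\av_i}\bb^2=\dist(\bb,L)^2/4$,
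\begin{equation}\label{eq:F}
1-\tfrac14\dist(\bb,L)^2\le F(\bb)\le\exp\{-\tfrac14\dist(\bb,L)^2\}.
\end{equation}
Put $Q=\frac d2\log N$ and $\V_*=\inf\{\V(\rr):\rr>0,\ \sum_jr_j=d\}$. We claim that
\begin{equation}\label{eq:gap}
\text{YES: }\ \V(\one)\ge\V_*\ge e^{-(\alpha+2\gamma)Q},\qquad
\text{NO: }\ \V_*\le\V(\one)\le e^{-(1-3\gamma)Q}.
\end{equation}

\paragraph{YES case.} Fix $\rr$ with $\sum_jr_j=d$. Each $\XX_t/d$ is a probability vector, and $\sum_tX_{tj}=T$. The weighted AM--GM inequality and Jensen's inequality give
\[
\log\V(\rr)\ge\frac Td\sum_j\bigl(\E_{\pi_d}\log(db_j)-\log r_j\bigr).
\]
With $\psi$ the digamma function, $\E\log(db_j)=\psi(\alpha)-\psi(\alpha d)+\log d\ge\psi(\alpha)-\log\alpha=:-C_\alpha$. Hence $\V(\rr)\ge1$ if $\prod_jr_j\le e^{-C_\alpha d}$, and we may assume the opposite inequality.

Take $\eta=N^{-1/2}$. Let $\bar\nu$ be the average of the laws in Lemma~\ref{lem:dir}(c) over the sparse points supplied by the YES case. Then $\pi_d\ge d^{-O(d)}\eta^{(\alpha+\gamma)d}\bar\nu$. On the support of $\bar\nu$ we have $\dist(\bb,L)\le\eta$, so $F^N\ge3/4$ by \eqref{eq:F}. The mean of $\bar\nu$ is exactly $\one/d$, so $\int\ip\bb\rr^{-T-\alpha d}\dd\bar\nu\ge1$ by convexity. Lemma~\ref{lem:dir}(b) now gives $\V(\rr)\ge d^{-O(d)}e^{-(\alpha+\gamma)Q}$. For large $C$, the first factor is at least $e^{-\gamma Q}$.

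\paragraph{NO case.} Take $\eta=dN^{-1/2}$. By \eqref{eq:F}, $\V(\one)\le\pi_d\{\dist(\bb,L)\le\eta\}+e^{-d^2/4}$. Suppose $\bb\in\Delta^{d-1}$ and $\dist(\bb,L)\le\eta$. Since $\one\in L$, the point $(P\bb+\eta\one)/(1+d\eta)$ lies in $L\cap\Delta^{d-1}$, and it is within $(d+2)\eta$ of $\bb$ in each coordinate. The set $L\cap\Delta^{d-1}$ lies in the unit ball of $L$, so it contains a Euclidean $\eta$-net of at most $(3/\eta)^{\gamma d}$ points. Apply Lemma~\ref{lem:dir}(d) with radius $(d+3)\eta$ at each net point:
\[
\V(\one)\le d^{O(d)}N^{-((1-2\gamma)d-1)/2}+e^{-d^2/4}.
\]
For large $C$, and then large $d$, this completes the proof of \eqref{eq:gap}.

\paragraph{Part (a).} Let $\yy_t=(\XX_t/d,0)$. Every candidate has the form $\mm=((1-x)\rr/d,x)$ with $0<x<1$ and $\sum_jr_j=d$. By Lemma~\ref{lem:dir}(a), its wealth is $\kappa_T(1-x)^{-T}\V(\rr)$. Therefore
\[
\U=1-(\delta\kappa_T\V_*)^{1/T}.
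\]
We have $Q/T\to0$ and $\log(1/(\delta\kappa_T))=o(Q)$. Thus $\U\le(\alpha+3\gamma)Q/T$ in the YES case and $\U\ge(1-4\gamma)Q/T$ in the NO case. The ratio tends to $1/\alpha$ as $\gamma\to0$.

Taking the running intersection preserves the YES bound. In the NO case, take $\rr=\one$ and any $0<x\le(1-4\gamma)Q/T$, so that $(1-x)^{-T}\V(\one)\le1$. After $j$ full cycles and part of the next, Jensen's inequality bounds the wealth by
\[
\tfrac32(1-x)^{-2d(j+1)}\int F^j\dd\pi_d\le\tfrac32(1-x)^{-2d}\bigl[(1-x)^{-T}\V(\one)\bigr]^{j/N}<2\le1/\delta.
\]
These candidates are never excluded, so the NO bound is also preserved.

\paragraph{Parts (b) and (c).} Use $K=d$, $\yy_t=\XX_t/d$, and $\mm=\one/d=\hat\muv$. Then $\W^{\up}=\V(\one)$ and $\max_{\bb}\W^{\bb}=1$. Part (b) follows from \eqref{eq:gap}, because $T=2d^{C+1}$ and $Q/d\to\infty$. The wealth is also $\prod_t\ip{\bar\bb_t}{\XX_t}$, where $\bar\bb_t$ is the bet in round $t$. Since $\XX_t\in[\frac12,\frac32]^d$, bets with $\ell_1$ error $1/T$ determine it within a constant factor. Either algorithm in (c) would supply all these bets with high probability, by taking coordinatewise medians or averages of polynomially many runs. That would decide the gap \eqref{eq:gap}.\qed

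\begin{lemma}\label{lem:gap}
Fix $\gamma\in(0,1/2)$. Given a rational subspace $L\subset\Real^d$ with $\one\in L$ and $\dim L\le\gamma d$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[YES:] $\one/d$ is an average of points of $L\cap\Delta^{d-1}$, each with at most $\gamma d$ nonzero coordinates.
\item[NO:] Every point of $L\cap\Delta^{d-1}$ has at most $\gamma d$ coordinates below $d^{-2}$.
\end{description}
\end{lemma}
\begin{proof}
For some $\eps_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves an $\eps_0$ fraction of the edges monochromatic \citep{Pet}. Consider the following game. One prover receives a tuple $e$ of $g$ independent uniform edges and colors each edge properly, so it has $R=6^g$ possible answers. The other receives a tuple $v$ consisting of a random endpoint of each edge, and colors these. They win if their colors agree. For graphs of the second kind, the value is at most $1-\eps_0/2$ when $g=1$. By parallel repetition \citep{Raz}, it is at most $\theta^g$ in general, where $\theta<1$ depends only on $\eps_0$. We take $g$ to be a large constant.

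Let $\mathcal P$ be the linear space of real arrays $p_e(a)$, indexed by questions $e$ and answers $a$, with two properties. First, $\sum_ap_e(a)$ does not depend on $e$. Second, for each $v$, the marginal $p_v$ of $p_e$ on the colors of $v$ is the same for all $e$ that can be paired with $v$. Let $n=\lfloor\gamma R\rfloor$. Introduce one coordinate for each tuple $(e,a_1,\dots,a_n)$, and let $L$ be the image of $\mathcal P$ under
\[
b_{e,a_1,\dots,a_n}=p_e(a_1)+\dots+p_e(a_n).
\]
The construction has polynomial size, and $\dim L\le dR^{1-n}\le\gamma d$. Constant arrays belong to $\mathcal P$, so $\one\in L$.

Suppose the graph has a proper coloring. Applying a separate permutation of the three colors in each of the $g$ positions gives $6^g$ perfect strategies. The indicator array of each belongs to $\mathcal P$, and at most a fraction $n/R\le\gamma$ of the coordinates of its image are nonzero. For every $e$, each answer is used by exactly one of these strategies. Their normalized images therefore average to $\one/d$.

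Now suppose the value is at most $\theta^g$, and let $\bb\in L\cap\Delta^{d-1}$. The coordinates with $a_1=\dots=a_n$ show that the underlying array is nonnegative. Rescale it so that each $p_e$ is a probability vector. Then $b_{e,a_1,\dots,a_n}=\frac R{nd}\sum_ip_e(a_i)$. Provers who sample from $p_e$ and $p_v$ win with probability $\|p_v\|_2^2\ge\max_ap_e(a)^2$. By Markov's inequality, all but a fraction $\theta^{g/2}$ of the questions $e$ have $\max_ap_e(a)\le\theta^{g/4}$. For such $e$, the answers of mass at least $1/(2R)$ carry at least half the mass, so there are at least $\theta^{-g/4}/2$ of them. The fraction of tuples avoiding all of them is at most $\exp(-\gamma\theta^{-g/4}/4)$. Every other tuple has coordinate at least $1/(2Rd)\ge d^{-2}$. For large $g$, the two exceptional fractions sum to at most $\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}
The function $f(\bb)=\W^{\bb}/\max_{\bb'}\W^{\bb'}$ is log-concave with values in $[0,1]$. Let $\bb',\bb''\sim\mathrm{Dir}(1/2)$ and $\theta\sim\mathrm{Beta}(K/2,K/2)$ be independent. The gamma representation shows that $\theta\bb'+(1-\theta)\bb''$ is uniform on the simplex. The value of $f$ there is at least $f(\bb')f(\bb'')$, and taking expectations gives $e^{-\Reg_1}\ge e^{-2\Reg_{1/2}}$. For the other inequality, use $\prod_jb_j\le K^{-K}$. The density of $\mathrm{Dir}(1/2)$ with respect to the uniform law is then at least $\Gamma(K/2)K^{K/2}/(\Gamma(1/2)^K\Gamma(K))=e^{-O(K)}$.\qed

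\subsection{Proof of Lemmas~\ref{lem:probe} and~\ref{lem:send}}
For Lemma~\ref{lem:probe}, $\E[u_t\mid\xi^{t-1}]=0$ gives fairness, and Bayes' rule gives the density. If $\sigma_t^2$ is the variance of $w$ given $\xi^{t-1}$, then $c_{t+1}=c_t+h\xi_t\sigma_t^2$. Hence $e_t=\E\sigma_t^2$ satisfies $e_{t+1}=e_t-h^2\E\sigma_t^4\le e_t-h^2e_t^2$. It follows that $1/e_{t+1}\ge1/e_t+h^2$, and $1/e_1\ge1\ge h^2$ starts the induction.

For Lemma~\ref{lem:send}, let $\mathcal G$ be the event that each of the $k$ probes satisfies
\begin{equation}\label{eq:G}
\prod_t(1+\xi_tu_t)\ge\frac\Lambda{k^3},\qquad
\sum_tu_t^2\le k^2(1+\log N),\qquad
\Bigl|h\sum_t(\xi_t-u_t)\Bigr|\le k\Lambda.
\end{equation}

(a) The coins are fair and independent of the $\lv_i$, and $h(H+1)\le1/2$, so the market is fair. Consider one probe, with message $w$. By Lemma~\ref{lem:probe} and Chebyshev's inequality, $|w-c_{N+1}|>k/\Lambda$ has probability at most $k^{-2}$. The product in \eqref{eq:G} is the posterior density at $w$. The points within $k/\Lambda$ of $c_{N+1}$ at which this density is below $\Lambda/k^3$ have posterior mass at most $2k^{-2}$. So the first condition fails with probability at most $3k^{-2}$. The second fails with probability at most $k^{-2}$, since $\E u_t^2\le1/t$. So does the third, since given $w$ the $\xi_t-u_t$ are martingale differences of variance at most $1$. A union bound gives $5/k$.

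(b) In probe $i$, put $x=\ip{\lv_i}\bb-w_i$, so that $v_t=s\xi_t(u_t+hx)$. Then
\[
\sum_t\Bigl(sv_t-\frac{v_t^2}2\Bigr)=s^2\Bigl[\sum_t\Bigl(\xi_tu_t-\frac{u_t^2}2\Bigr)+xh\sum_t(\xi_t-u_t)-\frac{\Lambda^2x^2}2\Bigr].
\]
On $\mathcal G$, the last two terms in the bracket total at least $-2$. Apply $|\log(1+v)-v+v^2/2|\le|v|^3$, valid for $|v|\le1/2$, to both $v_t$ and $\xi_tu_t$. We have $|u_t|\le h$, $|v_t|\le2h$, and $\sum_tv_t^2\le2\sum_tu_t^2+2$. The cubic errors therefore total at most $h(5\sum_tu_t^2+4)$, which tends to zero by \eqref{eq:G}. Each probe contributes at least $s^2\log\Lambda-3\log k-3$, and summing proves (b).

\paragraph{Finite precision.} Before forming the returns, replace each $c_t$ and each entry of $\lv_i$ by a rational within $2^{-T}$ of it, computed from the same information. Under fair coins the market stays exactly fair. Each $v_t$ moves by $O(2^{-T})$, which changes our wealth bounds by a factor $1+o(1)$.

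For the uniform prior, $c_t$ is a ratio of integrals of explicit polynomials. Its derivative with respect to an earlier $c_j$ is a covariance of absolute value at most $1$. Errors thus at most double in each round, and keeping $O(T)$ bits of each $c_t$ suffices. So the coins can be simulated in polynomial time, within total variation distance $o(1)$. The proof of (b) has enough slack for the conditions \eqref{eq:G} to be tested up to factors of $2$.\qed

\subsection{Proof of Theorem~\ref{thm:psv}}
Suppose such a procedure exists. We construct a test that contradicts Assumption~\ref{ass:psv}. Fix a small $\gamma>0$, and put $p=\lceil1/\gamma\rceil$ and $\rho=\gamma/(2p+2)$. Write $Z=[\mathbf z,Z']$, where $\mathbf z$ is the first column, and split $k^2\mathbf z=\mathbf g+\ww$ into integer and fractional parts. Partition $[k]$ into $\lceil k/p\rceil$ blocks of size at most $p$, and let the columns of $D$ be their indicators. Define
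\[
M=[\,I_k,\ -D,\ Z',\ -Z',\ -\mathbf g,\ \mathbf 0\,].
\]
For large $k$, it has $d$ columns with $k\le d\le(1+4\gamma)k$.

The test outputs ``planted'' if an entry of $M$ exceeds $k^4$ in absolute value. Otherwise it simulates \eqref{eq:market}, with $\lv_i$ the $i$-th row of $k^6M$, $H=k^{10}$, and $\Lambda=k^C$ for a large constant $C$. Thus $T=\Lambda^2k^{27}$. It forms the data \eqref{eq:embed}, and outputs ``planted'' if $\mathcal G$ fails or the procedure rejects $\muv$.

\paragraph{Null law.} The $N(0,k^4)$ density is unimodal and bounded by $k^{-2}$. Replacing it by its average on each unit interval therefore moves it by at most $k^{-2}$ in total variation. At a total cost of $1/k$, we may take $\ww$ to be uniform and independent of $M$. By Lemma~\ref{lem:send}(a) and validity, the test outputs ``planted'' with probability at most $\delta+o(1)$.

\paragraph{Planted law.} There is a uniformly distributed unit vector $(x_1,\mathbf x')$ for which $\mathbf f=x_1\mathbf z+Z'\mathbf x'$ is the planted column. With probability $1-o(1)$, we have $|x_1|\ge1/n$, $\|\mathbf f\|_\infty\le k$, and at most $2\rho k$ entries of $\mathbf f$ are nonzero. Then
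\[
\ww=\mathbf f'-Z'(k^2\mathbf x'/x_1)-\mathbf g,\qquad\text{where }\mathbf f'=k^2\mathbf f/x_1.
\]
For each block $B$ put $\phi_B=\max_{i\in B}|f_i'|$, and write $\mathbf f'=(\mathbf f'+D\boldsymbol\phi)-D\boldsymbol\phi$. The vectors $\mathbf f'+D\boldsymbol\phi$ and $\boldsymbol\phi$ are nonnegative. Together they have at most $2\rho k(p+1)=\gamma k$ nonzero entries. Splitting $k^2\mathbf x'/x_1$ into positive and negative parts gives $\ww=M\boldsymbol\theta$, where $\boldsymbol\theta\ge0$ has entries at most $2k^4$. Use the zero column of $M$ to raise the sum of the entries to $k^6$. The portfolio $\bb^*=\boldsymbol\theta/k^6$ has at most $3\gamma k$ nonzero coordinates, and $\ip{\lv_i}{\bb^*}=w_i$ for all $i$.

Suppose the test simulates the market and $\mathcal G$ holds. Let $\mm=\hat\muv+s(\muv-\hat\muv)$. Its first $d$ coordinates are $\rr/(2d)$, where $\rr=s\one+\frac{1-s}T\sum_t\XX_t\in[\frac12,\frac32]^d$. Since $\ip\bb\rr^T\le\exp\{(1-s)\sum_tv_t(\bb)\}$, Lemma~\ref{lem:dir}(a,b) gives
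\[
\W^{\up}(\yy^T;\mm)\ge\frac{3^{-d}}{T+1}\int\exp\sum_t\bigl\{\log(1+v_t(\bb))-(1-s)v_t(\bb)\bigr\}\dd\pi_d(\bb).
\]
With $\eta=1/(2Hk\Lambda)$, Lemma~\ref{lem:send}(b) applies throughout $(1-\eta)\bb^*+\eta\Delta^{d-1}$. By Lemma~\ref{lem:dir}(c),
\[
\log\W^{\up}(\yy^T;\mm)\ge(s^2-\alpha-7\gamma)\,k\log\Lambda-O(k\log k).
\]
For small $\gamma$ and large $C$, this exceeds $\frac12\beta K\log T$. So $\mm\notin\Cc^{\up}(\yy^T;T^{-\beta K/2})$, which means that $\muv$ lies outside the dilated set. The procedure then rejects $\muv$ with probability at least $2/3$. The advantage of the test is at least $2/3-\delta-o(1)\ge1/6-o(1)$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:lwe}}
Suppose such a procedure exists, with $c$ to be fixed below. Let $C=C(\alpha)$ be large, and let $(A,\av)$ be a challenge for Assumption~\ref{ass:lwe}, with entries in $\{0,\dots,q-1\}$. Set $\ww=(\av+\mathbf u)/q$, where $\mathbf u$ is uniform on $[0,1]^n$.

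If $\av=A\boldsymbol\zeta+\mathbf e\bmod q$, then $\|\boldsymbol\zeta\|_\infty,\|\mathbf e\|_\infty\le n$ with probability $1-o(1)$. In that case
\begin{equation}\label{eq:carry}
\ww=A\boldsymbol\zeta/q-\mathbf z+(\mathbf e+\mathbf u)/q
\end{equation}
for an integer vector $\mathbf z$ with $\|\mathbf z\|_\infty\le n^2+2$. Let $B=\lceil\log_2(4n^2)\rceil$. Write each of the $2n$ entries of $\boldsymbol\zeta$ and $\mathbf z$ as $-2^{B-1}$ plus a binary number with $B$ digits. This uses $k_0=2nB$ bits $\omega_1,\dots,\omega_{k_0}$.

First run the market of Lemma~\ref{lem:bits} below, with this $k_0$ and $\eta=1/q$, independently of the challenge. The $i$-th entry of $A\boldsymbol\zeta/q-\mathbf z$ is an affine function of the bits, with coefficients determined by $A$. In it, replace $\omega_j$ by $\ip{\mathbf f_j}\bb$ and the constant $1$ by $\ip\one\bb$. The result is a linear function $\ip{\lv_i}\bb$ whose coefficients are bounded by some $H=n^{O(C)}$. If the first market fails to supply the $\mathbf f_j$, take $\lv_i=\mathbf 0$.

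Then append the market \eqref{eq:market}, with $k=n$, $s=1$, and $\Lambda=\lfloor q/n^5\rfloor$. The total length is $T=n^{O(C)}$. Form the data \eqref{eq:embed}, and output $1$ if $\mathcal G$ fails or the procedure rejects $\muv$.

For a uniform challenge, $\ww$ is uniform and independent of $A$ and of the first market. The combined market is fair, so the output is $1$ with probability at most $\delta+o(1)$.

For a challenge satisfying \eqref{eq:carry}, suppose the first market succeeds and $\mathcal G$ holds. Every $\bb$ with $\max_j|\ip{\mathbf f_j}\bb-\omega_j|\le2\eta$ satisfies
\[
|\ip{\lv_i}\bb-w_i|\le(n+1)(2^{B+1}+1)/q\le n^4/q\le1/(n\Lambda).
\]
Lemmas~\ref{lem:dir}(a), \ref{lem:send}(b), and~\ref{lem:bits} give
\[
\log\W^{\up}(\yy^T;\muv)\ge n(\log\Lambda-4\log n)-O(n\log n)-\log(T+1).
\]
The hidden constant does not depend on $C$. For large $C$ the right side is at least $n$, and $n\ge T^c$ for a suitable $c=c(\alpha)>0$. The output is then $1$ with probability at least $2/3-o(1)$.

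Finally, the first market need not be efficiently samplable. Its rounded transcript and the rounded vectors $\mathbf f_j$ have polynomial length and are independent of the challenge. By averaging, some fixed value of them preserves the advantage $1/6-o(1)$. Hard-wiring that value gives polynomial-size circuits, contradicting Assumption~\ref{ass:lwe}.\qed

\begin{lemma}[Hidden bits]\label{lem:bits}
There is $c_\alpha>0$ with the following property. For integers $k_0\ge1$ and $1/\eta\ge2$, there is a fair market whose dimension $d$ and length are polynomial in $k_0/\eta$, and for which $\dd\Pi=\prod_t\ip\bb{\XX_t}\dd\pi_d$ is always a probability measure. With probability $1-o(1)$ as $k_0\to\infty$, its transcript determines $\mathbf f_1,\dots,\mathbf f_{k_0}\in[0,d]^d$ such that
\[
\Pi\Bigl\{\max_j|\ip{\mathbf f_j}\bb-\omega_j|\le2\eta\Bigr\}\ge\tfrac12c_\alpha^{k_0}\qquad\text{for every }\boldsymbol\omega\in\{0,1\}^{k_0}.
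\]
\end{lemma}
\begin{proof}
Fix an integer $p$ with $p(1-\alpha)>1$. Use $J=k_0^2\eta^{-2p}$ groups of $2p$ coordinates, so that $d=2pJ$. In a group $(b_1,\dots,b_p,b_1',\dots,b_p')$, the \emph{measurements} are $\sigma=b_1+b_1'$ and the differences $b_i-b_1$ and $b_i'-b_1'$ for $2\le i\le p$. The remaining degree of freedom is $z=b_1/\sigma$. Call the group \emph{good} if $\sigma\ge2/d$ and all its differences lie in $[2\eta\sigma,3\eta\sigma]$.

Draw $\bb\sim\pi_d$ by normalizing independent $\mathrm{Gamma}(\alpha)$ variables, whose sum is at most $d$ with probability $1-o(1)$. In each group, independently and with probability $\Omega(\eta^{2p-2})$, we have $G_1,G_1'\in[1,2]$ and all differences lie between $2\eta(G_1+G_1')$ and $3\eta(G_1+G_1')$. Hence at least $k_0$ groups are good with probability $1-o(1)$.

Probe each measurement $w=\ip{\boldsymbol\phi}\bb$ in turn for $d^4\eta^{-2}$ rounds, with $h=1/4$ and with its current posterior law as the prior. Reveal $\XX_t=\one+\frac14\xi_t(\boldsymbol\phi-c_t\one)$. By Lemma~\ref{lem:probe}, the coins are fair and $\Pi$ is the posterior law of $\bb$.

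Let $E$ be the event that at least $k_0$ groups are good and every measurement is within $\eta/(4d)$ of its final estimate $c_t$. By Chebyshev's inequality and a union bound, $E$ has probability $1-o(1)$. So $\Pi(E)\ge1/2$ for a $1-o(1)$ fraction of the transcripts.

For such a transcript, fix a point $\bb^\circ\in E$ and $k_0$ of its good groups. The measurements of any $\bb\in E$ are within $\eta/(2d)$ of those of $\bb^\circ$. In each chosen group, therefore, $|\sigma/\sigma^\circ-1|\le\eta/4$, and all differences lie in $[\eta\sigma,4\eta\sigma]$.

Both the likelihood and the event $E$ depend on $\bb$ only through the measurements. Given all measurements, the variables $z$ of the different groups thus keep their prior conditional law, under which they are independent. On $E$, the density of $z$ in a chosen group is, up to factors depending only on $\alpha$, proportional to $g(z)g(1-z)$ on $(0,1)$, where
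\[
g(z)=z^{\alpha-1}(z+\eta)^{-(p-1)(1-\alpha)}.
\]
Because $p(1-\alpha)>1$, both $\int_0^\eta g$ and $\int_0^\infty g$ are finite constant multiples of $\eta^{1-p(1-\alpha)}$. Also, $g$ is bounded above and below by positive constants on $[\frac12,1]$. Each of the events $z\le\eta$ and $z\ge1-\eta$ therefore has conditional probability at least some $c_\alpha>0$.

For the $j$-th chosen group, define $\mathbf f_j$ by $\ip{\mathbf f_j}\bb=b_1/\sigma^\circ=z\sigma/\sigma^\circ$. On $E$ this is within $2\eta$ of $\omega_j$ whenever $|z-\omega_j|\le\eta$. Multiplying the $k_0$ conditional probabilities and using $\Pi(E)\ge1/2$ proves the lemma.
\end{proof}

\end{document}
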